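# Convergence, instability and chaos in discrete-time replicator dynamics: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falniowski and Mertikopoulos showed that three discrete-time versions of the replicator dynamics behave very differently in $2\times2$ congestion games: (i) intra-species competition always converges; (ii) pairwise proportional imitation may converge, lose stability or become chaotic; and (iii) exponential weights become chaotic for large steps, unless the two gains are equal. We give a short proof of their whole theorem. All of its convergence statements, including convergence to a two-cycle, follow from one elementary lemma on chord slopes. No Schwarzian derivatives are used, and the only result quoted from dynamics is that period three implies chaos. We also correct the statement at the largest admissible step size of the imitation model.

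## 1. Introduction

The replicator equation is the small-step limit of a model of natural selection, of a model of imitation, and of the exponential weights algorithm. In a congestion game with two actions, all its interior solutions tend to the mixed equilibrium. Falniowski and Mertikopoulos [5, Theorem 1] showed that the three models no longer agree, with this limit or with each other, once the step size is large.

Their maps are elementary, but their proof draws on a good deal of interval dynamics. Convergence rests on negative Schwarzian derivatives, Singer's theorem, a case analysis of the monotone branches, and the convergence theorem for maps without two-cycles. Chaos rests on the study of a quartic and on the odd-period theorem of [8]. The symmetric case of exponential weights is imported from [2]. This suggests the following question:

> *Can the whole theorem be obtained from a few direct estimates on the update maps?*

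**Our contributions.** We show that it can, given only the classical theorem of Li and Yorke [9]. There are three simplifications.

1. Convergence to equilibrium, in all three models, follows from a bound on how far one step can overshoot the equilibrium. The bound takes at most a few lines per model and includes the critical step size.
2. The same bound, applied to the absolute value of the log-odds, gives the attracting two-cycle of exponential weights and its basin.
3. Chaos under imitation needs to be checked at just one step size, where the map factors as a multiple of $x(x-c)^2$. The constants in the theorem come directly from this factorization.

**Related work.** The closest works are [5] and the study of exponential weights by Chotibut, Falniowski, Misiurewicz and Piliouras [2]. Our test points for period three come from [5] for imitation. For exponential weights, the short period-three estimate is that of [2], as is the idea of exploiting the reflection symmetry when the gains are equal. The log-odds form of this map is studied in [7], and chaos under other revision protocols in [1].

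Our convergence lemma is a form of the enveloping method of Cull [4], proved by a standard Lyapunov argument; see also [3, 6]. Meng, Goujaud, Orvieto and De Sa [10] study a gradient descent map that is conjugate to the exponential weights map. For steps strictly below the critical one, they prove convergence and show that the gradient norm, which is our $|x-p|$, decreases. We obtain that decrease from a single logarithmic inequality.

**Notation.** We write $I=[0,1]$ and denote the $n$-th iterate of $f$ by $f^n$.

## 2. Preliminaries

Agents in a large population are matched at random and play $A$ or $B$. Equal actions pay nothing. Otherwise, the $A$-player gains $\gamma_A>0$ and the $B$-player gains $\gamma_B>0$. If $x\in I$ is the share of $A$-players, the expected payoffs are
$$u_A=\gamma_A(1-x),\qquad u_B=\gamma_Bx,$$
and the mean payoff is $u=xu_A+(1-x)u_B$. The unique equilibrium state is $p=\gamma_A/(\gamma_A+\gamma_B)$, and we set $q=1-p$.

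As in [5, §4.1], we normalize $\gamma_A+\gamma_B=1$, so that $\gamma_A=p$, $\gamma_B=q$ and $u=x(1-x)$. All thresholds refer to this normalization. For general gains, replace the step size $\delta$ by $(\gamma_A+\gamma_B)\delta$.

## 3. Dynamics

Each model is a recursion $x_{n+1}=f(x_n)$ with step size $\delta>0$.

**Model I: Intra-species competition.** Type $i$ multiplies by the factor $1+\delta u_i$, which gives
$$f(x)=\frac{x+\delta p\,x(1-x)}{1+\delta x(1-x)}.\tag{I}$$

**Model II: Pairwise proportional imitation.** Agents copy better-off agents at a rate proportional to the payoff gap, which gives
$$f(x)=x+\delta x(1-x)(p-x).\tag{II}$$

**Model III: Learning with exponential weights.** The weight of action $i$ is multiplied by $e^{\delta u_i}$, which gives
$$f(x)=\frac{x}{x+(1-x)e^{\delta(x-p)}}.\tag{III}$$

The three maps share two evident properties.

- **Sign.** The points $0,p,1$ are fixed, and $f(x)-x$ has the sign of $p-x$ on $(0,1)$.
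- **Symmetry.** The reflection $x\mapsto1-x$ conjugates the map with parameter $p$ to the map with parameter $q$.

## 4. Analysis and results

A fixed point is *attracting* if all nearby orbits converge to it. It is *repelling* if it has a neighborhood that every other orbit starting there must leave. A cycle of period $n$ is attracting if its points are attracting for $f^n$. If $z$ is fixed and $|f'(z)|>1$, then $|f(x)-z|\ge\lambda|x-z|$ near $z$ for some $\lambda>1$. Hence $z$ is repelling, and an orbit can converge to $z$ only by landing on it.

**Definition 1.** A continuous map $f\colon I\to I$ is *Li–Yorke chaotic* if there is an uncountable set in which any two distinct points $x,y$ satisfy
$$\liminf_{n\to\infty}|f^n(x)-f^n(y)|=0<\limsup_{n\to\infty}|f^n(x)-f^n(y)|.$$

**Theorem 1** (Falniowski and Mertikopoulos [5]). *Let $\delta^*=\min\{4/p^2,\,4/q^2\}$ and $p_0=(31-12\sqrt3)/23$, so that $1-p_0=(12\sqrt3-8)/23$.*

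*Under Model I, every orbit starting in $(0,1)$ converges to $p$, whatever the value of $\delta>0$.*

*Under Model II, $f$ maps $I$ into itself exactly when $\delta\le\delta^*$. In that range:*

1. *If $\delta\le2/(pq)$, every orbit starting in $(0,1)$ converges to $p$. When $\delta=\delta^*$, the countably many orbits that land on $0$ or $1$ must be excepted.*
2. *If $p<1/3$ or $p>2/3$, the conclusion of (1) holds for every $\delta$.*
3. *If $1/3<p<2/3$ and $\delta>2/(pq)$, then $p$ is repelling and only countably many orbits converge to it.*
4. *If $p_0<p<1-p_0$, there is a unique least $\delta_p^{II}\in[0,\delta^*)$ such that $f$ has cycles of all periods and is Li–Yorke chaotic for every $\delta\in(\delta_p^{II},\delta^*]$.*

*Under Model III:*

1. *If $\delta\le2/(pq)$, every orbit starting in $(0,1)$ converges to $p$.*
2. *If $p\ne1/2$, there is $\delta_p^{III}$ such that $f$ has cycles of all periods and is Li–Yorke chaotic for every $\delta>\delta_p^{III}$.*
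3. *If $p=1/2$ and $\delta>2/p^2=8$, there is an attracting two-cycle $\{\sigma_\delta,1-\sigma_\delta\}$ with $0<\sigma_\delta<1/2$. It attracts every orbit starting in $(0,1)$, apart from countably many that land on the repelling fixed point $1/2$.*

*Remark 1.* The wording differs from [5] in two places, both for Model II.

The exception at $\delta=\delta^*$ is missing in [5], but it is necessary. For example, if $p=1/4$, then $\delta^*=64/9<2/(pq)$, and at this step size $f(5/8)=0$.

In (4), any larger threshold has the same property, so uniqueness requires a convention, and we take the least one. The proof in [5] instead shows that a certain sufficient condition for chaos has a unique threshold. Remark 2 recovers that version too.

### 4.1. Skeleton of the proof of Theorem 1

Lemma 1 reduces convergence to a bound on the slopes of chords through a fixed point. Lemma 2 reduces chaos to finding one point $b\in(0,p)$ with $f^3(b)<b$. Sections 4.3–4.5 check these conditions for each model. The only external input is the following.

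**Li–Yorke theorem** [9]. *A continuous map $I\to I$ with a cycle of period three has cycles of all periods and is Li–Yorke chaotic.*

### 4.2. Auxiliary results

**Lemma 1.** *Let $J$ be an open interval and let $g\colon J\to\mathbb R$ be continuous, with a fixed point $z$. Suppose that, for some $a\in\mathbb R$,*
$$-1-a(x-z)<\frac{g(x)-z}{x-z}<1\qquad\text{for all }x\in J\setminus\{z\}.$$
*Then every orbit that stays in $J$ converges to $z$.*

For $a=0$, the hypothesis simply reads $|g(x)-z|<|x-z|$.

*Proof.* After a translation, and a reflection if needed, we have $z=0$ and $a\ge0$. Put
$$V(x)=-x\quad(x\le0),\qquad V(x)=x(1+ax)\quad(x\ge0).$$
For $x\in J\setminus\{0\}$ and $y=g(x)$, we claim that $V(y)<V(x)$.

- If $xy\ge0$, this follows from $0\le y/x<1$.
- If $y<0<x$, the hypothesis gives $V(y)=-y<x(1+ax)=V(x)$.
- If $x=-s<0<y$, it gives $y<s(1-as)\le s$. Hence $V(y)<s(1-as)(1+as)\le s=V(x)$.

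Now let $(x_n)$ be an orbit in $J$. By the claim, its successive visits to either side of $0$ get closer to $0$, so it stays in a compact subinterval of $J$. Since $V(x_n)$ is nonincreasing, every accumulation point $w$ satisfies $V(g(w))=\lim V(x_n)=V(w)$. This forces $w=0$. ∎

**Lemma 2.** *Let $f\colon I\to I$ be continuous, with $f(0)=0$ and $f(x)>x$ on $(0,p)$. If $f^3(b)<b$ for some $b\in(0,p)$, then $f$ has cycles of all periods and is Li–Yorke chaotic.*

*Proof.* For small $x>0$, the points $x,f(x),f^2(x)$ lie in $(0,p)$, so $f^3(x)>x$. Hence $f^3$ has a fixed point in $(0,b)$. Since $f$ has none there, this point has period three, and the Li–Yorke theorem applies. ∎

### 4.3. Game dynamics under Model I

Subtracting $p$ from (I) gives
$$f(x)-p=\frac{x-p}{1+\delta x(1-x)}.$$
So $f(x)$ lies strictly between $x$ and $p$ for every $x\in(0,1)\setminus\{p\}$. Lemma 1 applies with $J=(0,1)$ and $a=0$. ∎

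### 4.4. Game dynamics under Model II

By symmetry we may assume $p\le1/2$, so $\delta^*=4/q^2$. Put $c=(1+p)/2$. Completing squares in (II) gives
$$\begin{aligned}
f(x)&=x\left[1-\tfrac14\delta q^2+\delta(x-c)^2\right],\\
1-f(x)&=(1-x)\left[1-\tfrac14\delta p^2+\delta(x-p/2)^2\right].
\end{aligned}\tag{4.1}$$
Thus $f(I)\subset I$ exactly when $\delta\le\delta^*$, and $f$ maps $(0,1)$ into itself when $\delta<\delta^*$. Also, each $f^n$ is a nonconstant polynomial, so only countably many orbits land on any given point.

*Proof of (1).* For $x\in(0,1)\setminus\{p\}$,
$$\frac{f(x)-p}{x-p}=1-\delta x(1-x)=1-\delta pq-\delta(q-p)(x-p)+\delta(x-p)^2.$$
The middle expression is less than $1$. If $\delta pq\le2$, the last one exceeds $-1-\delta(q-p)(x-p)$. By Lemma 1 with $a=\delta(q-p)$, every orbit that stays in $(0,1)$ converges to $p$. ∎

*Proof of (2).* If $p<1/3$, then $2p<q$, so $\delta^*=4/q^2<2/(pq)$ and (1) applies. ∎

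*Proof of (3).* Here $f'(p)=1-\delta pq<-1$. So $p$ is repelling, and the only orbits converging to it are the countably many that land on it. ∎

*Proof of (4).* At $\delta=\delta^*$, formula (4.1) becomes $f(x)=\delta^*x(x-c)^2$. Therefore
$$f(c)=0,\qquad f(c/3)=\frac4{27}\left(\frac{1+p}{1-p}\right)^2c.$$
The latter value exceeds $c$ exactly when
$$p>\frac{3\sqrt3-2}{3\sqrt3+2}=p_0.$$
For such $p$, the inequalities
$$f(c/3)>c,\qquad f^2(c)<c/3\tag{4.2}$$
hold at $\delta^*$. By continuity, they hold for all $\delta$ in some interval $(d,\delta^*]$ with $0\le d<\delta^*$.

Whenever (4.2) holds, the sign property gives $c/3<p$. Since $f(p)=p<c$, some $b\in(c/3,p)$ has $f(b)=c$. Then $f^3(b)=f^2(c)<c/3<b$, and Lemma 2 applies.

Finally, let $\delta_p^{II}$ be the infimum of all $d\ge0$ for which the conclusion of Lemma 2 holds throughout $(d,\delta^*]$. The infimum has this property too, so it is the least such number. ∎

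*Remark 2* (not needed for the proof). Each inequality in (4.2) switches from false to true exactly once as $\delta$ increases to $\delta^*$. This includes the uniqueness considered in [5]. Put $t=\delta/\delta^*$ and $K=\delta^*c^2>27/4$. By (4.1),
$$\frac{f(c/3)}c=\frac{1+(4K/9-1)t}{3},\qquad \frac{f^2(c)}c=(1-t)^2+Kt^3(1-t).$$
The first expression increases with $t$. The second decreases strictly to $0$ on $[3/4,1]$. On $[0,3/4]$ it exceeds $1/3$: its first term does so on $[0,2/5]$, its second term does so on $[1/2,3/4]$, and both terms are at least $1/4$ on $[2/5,1/2]$.

### 4.5. Game dynamics under Model III

The map (III) preserves $(0,1)$. In terms of the increasing function $L(x)=\log\frac{x}{1-x}$, it reads
$$L(f(x))=L(x)-\delta(x-p).\tag{4.3}$$

*Proof of (1).* By Lemma 1 with $a=0$, it suffices to show that $|f(x)-p|<|x-p|$ on $(0,1)\setminus\{p\}$. By symmetry we may take $x=p+h$ with $0<h<q$.

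The sign property gives $f(x)<p+h$, so it remains to show $f(x)>p-h$. This is clear if $h\ge p$. Otherwise, the inequality $\log\frac{1+s}{1-s}>2s$ for $0<s<1$ yields
$$L(p+h)-L(p-h)=\log\frac{p+h}{p-h}+\log\frac{q+h}{q-h}>\frac{2h}p+\frac{2h}q=\frac{2h}{pq}\ge\delta h.$$
By (4.3), this says that $L(f(x))>L(p-h)$. ∎

*Proof of (2).* We follow [2]. By symmetry assume $p<1/2$, and fix $b$ with $\max\{0,3p-1\}<b<p$. As $\delta\to\infty$ we have $f(b)\to1$, so $b+f(b)>3p$ for all large $\delta$. For such $\delta$, (4.3) gives
$$L(f^3(b))-L(b)=-\delta\left[b+f(b)+f^2(b)-3p\right]<0,$$
and Lemma 2 applies. ∎

*Proof of (3).* In the coordinate $w=L(x)/2$ we have $2x-1=\tanh w$. So (4.3) becomes the odd map
$$T(w)=w-k\tanh w,\qquad k=\delta/4>2.$$
Since $T'(0)=1-k<-1$, the fixed point $0$, which corresponds to $x=1/2$, is repelling. Since $T'$ has only two zeros, $T$ is at most three-to-one, and only countably many orbits land on $0$.

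Because $k>2$, there is $z>0$ with $k\tanh z=2z$. Then $T(\pm z)=\mp z$. For $w>0$ with $w\ne z$, let $s$ be the slope of the chord of $\tanh$ between $w$ and $z$. As $\tanh$ is strictly increasing and strictly concave on $[0,\infty)$, we have $0<s<(\tanh z)/z=2/k$. Consequently,
$$\bigl||T(w)|-z\bigr|\le|T(w)+z|=|1-ks|\,|w-z|<|w-z|.\tag{4.4}$$
So Lemma 1 applies to $g=|T|$ on $J=(0,\infty)$, with $a=0$. Since $T$ is odd, $|T^n(w)|=g^n(|w|)$. Hence $|T^n(w)|\to z$ for every orbit that does not land on $0$.

By (4.4) and oddness, $T$ maps each of the intervals $(0,2z)$ and $(-2z,0)$ into the other. Therefore $T^{2n}(w)\to z$ on the first and $T^{2n}(w)\to-z$ on the second, and the cycle $\{-z,z\}$ is attracting. In the original coordinate it is $\{\sigma_\delta,1-\sigma_\delta\}$, where $\sigma_\delta=(1-\tanh z)/2\in(0,1/2)$. ∎

All parts of Theorem 1 are now proved.

## 5. Discussion

The proof traces the differences between the three models to overshooting. Under competition, the population never crosses the equilibrium. Under exponential weights with $\delta pq\le2$, it may cross but always ends up closer. Under imitation with $\delta pq\le2$, a crossing in one direction may increase the distance, but a crossing in the other direction more than compensates. The parameter $a$ in Lemma 1 measures this asymmetry.

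As in [5], the period-three tests are only sufficient conditions. They do not determine the smallest step size at which chaos occurs.
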